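# How Early Can Forced Harmonic Path Integral Diffusion Decide? Speed Limits for Static Confining Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behjoo and Chertkov showed that Harmonic Path Integral Diffusion remains exactly solvable when affine force and gauge fields are added. We determine how much earlier these fields can make the sampler commit to its output. We consider **static confining protocols** in $\mathbb R^d$, meaning time-independent fields with a convex quadratic effective potential. However strong the fields are, the singular values of the gain multiplying the weighted state in the optimal control sum to at most $\pi d/(2(1-t))$. No smaller dimension-independent constant can replace $\pi/2$. Consequently, for a symmetric two-component Gaussian mixture whose class is decided at precision $h_*=o(d^2)$, the earliest decision time is $(1+o(1))\,4h_*/(\pi^2d^2)$ as $d\to\infty$. Conservative protocols need time $h_*/(1+h_*)$. In contrast, the order parameter of an isotropic Gaussian target obeys a dimension-free speed limit.

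## Extended Abstract

At time $t$, the state of a Forced Harmonic Path Integral Diffusion is equivalent to a Gaussian observation of the final sample. The precision matrix $H_t$ of this observation depends on the protocol and not on the target. Among conservative static confining protocols, the best is the one with no fields, for which $H_t=\frac{t}{1-t}I$.

A **non-conservative** force can use some coordinates to accelerate others. We prove that every static confining protocol satisfies
$$\operatorname{tr}H_t\le \frac{\pi^2d^2}{4}\,\frac{t}{1-t}.$$
As $d\to\infty$ and $t\to0$, coupled oscillators attain this budget in a single direction.

We also find a **threshold** in the number $k$ of directions that can share the budget. For $t\le 1/2$, the best acceleration factor has order $d^2/k$ when $C/t\le k\le ctd$, and order $d^2/k^2$ when $Ctd\le k\le d$. Here $c$ and $C$ are absolute constants.

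## Why, What, How, and What Not

***Why:*** Behjoo and Chertkov [1] identified the weighted state as the order parameter of a dynamic phase transition, and studied how a scalar stiffness shifts the transition. Their middle level of integrability allows arbitrary affine forces and gauge fields, whose analysis they left open. It is natural to ask how much this freedom can gain.

***What:*** We prove bounds for all static confining protocols and construct forces that approach them.

***How:*** For a static protocol, the forward and backward equations govern the same Green function. This gives an energy identity, which prevents the eigenvalues of an auxiliary $d\times d$ matrix from crossing the negative real axis. The phase of its determinant is proportional to the total gain, so the gain is bounded.

***What Not:*** The results concern the exact continuous-time process with unit noise. Our forces are strong, and we claim no saving in control cost or integration steps. We do not determine the optimal constant at a fixed $t>0$, or the optimal order for every $k$.

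## I. Theoretical Contributions of This Manuscript

The model of [1] steers
$$dx=(f(x)+u)\,dt+dW,\qquad x(0)=0,$$
to $x(1)\sim p_{\rm target}$, with running cost $|u|^2/2+V(x)+A(x)^T\dot x$. Its effective potential is
$$\tilde V=V+\tfrac12\nabla^TA+f^TA-\tfrac12|A|^2.$$
We call a protocol **static confining** if $V$ is quadratic, $f$ and $A$ are affine, none depends on time, and
$$f(x)-A(x)=Mx+m,\qquad \tilde V(x)=\tfrac12x^TQx+\text{affine},\qquad Q\succeq0 .$$
The real matrix $M$ is arbitrary. The protocol is **conservative** if $M=M^T$.

Let $g_s(x,y)$ be the kernel of $\exp\big(s[\frac12\Delta+(Mx+m)^T\nabla-\tilde V]\big)$. The Green functions of [1] are $G_-(t;x;y)=g_{1-t}(x,y)$ and $G_+(t;y;0)=g_t(0,y)$. They are Gaussian:
$$\log g_s(x,y)=-\tfrac12\left(x^TD_sx-2x^TB_sy+y^TC_sy\right)+\text{affine}. \tag{1}$$
Differentiating the convolution formula for the optimal control in [1] gives
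$$u^*(t;x)=B_{1-t}\,\hat x(t;x)+\text{a target-independent affine function of }x,$$
where $\hat x(t;x)=\mathbb E[x(1)\mid x(t)=x]$ is the weighted state. We call $B_s$ the **gain**, and
$$H_t:=C_{1-t}-C_1,\qquad 0<t<1,$$
the **precision**. It is also the Hessian of the universal importance sampler in [1]. Its eigenvalues are $h_1(t)\ge\dots\ge h_d(t)$. We write $\|\cdot\|_*$ for the sum of singular values.

**Theorem 1 (speed limit).** *Every static confining protocol satisfies, for $s>0$ and $0<t<1$,*
$$\|B_s\|_*\le\frac{\pi d}{2s},\qquad \operatorname{tr}H_t\le\frac{\pi^2d^2}{4}\,\frac{t}{1-t}.$$

**Theorem 2 (number of accelerated directions).** *Every static confining protocol satisfies*
$$\sum_{k>8td}\sqrt{h_k(t)}\le\frac{d\sqrt{8t}}{1-t}.$$

Let $\Gamma_{d,k}(t)$ be the supremum of $h_k(t)$ over static confining protocols in $\mathbb R^d$.

**Theorem 3 (constructions).**

*(a) For $1\le k\le d$ and $0<t<1$, we have $\Gamma_{d,k}(t)\ge\lfloor d/k\rfloor^2\,t/(1-t)$.*

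*(b) If $d\to\infty$ and $t\to0$, at any relative rate, then*
$$\Gamma_{d,1}(t)=(1+o(1))\,\frac{\pi^2d^2t}{4}.$$
*Hence neither constant in Theorem 1 can be lowered uniformly in $d$. For fixed $t$,*
$$\liminf_{d\to\infty}d^{-2}\Gamma_{d,1}(t)\ge\frac\pi2\tan\frac{\pi t}2 .$$

*(c) Let $t\le1/2$ and $2^{15}/t\le k\le td/128$. For some $\alpha\in[td^2/(8k),\,td^2/k]$, the cascade force*
$$f_j(x)=\alpha\sum_{i<j}x_i,\qquad V=0,\quad A=0,$$
*has $h_k(t)\ge td^2/(16k)$.*

All our constructions have $Q=0$. By continuity, the suprema are unchanged if $Q\succ0$ is required, as in [1].

For $t\le1/2$, the theorems combine as follows.

| Number of directions | Lower bound on $\Gamma_{d,k}(t)$ | Upper bound |
|---|---|---|
| $2^{15}/t\le k\le td/128$ | $td^2/(16k)$ | $5\,td^2/k$ |
| $16td\le k\le d$ | $td^2/(4k^2)$ | $37\,td^2/k^2$ |

The first upper bound uses $kh_k\le\operatorname{tr}H_t$. In the second row $t\le1/16$, and at least $k/2$ terms in Theorem 2 are at least $\sqrt{h_k}$. The constants in the table are not optimized.

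## II. From Theory to Transition Times

The optimal path law reweights the reference path measure only through its endpoint. Given $x(1)=y$, the state $x(t)$ therefore has density
$$\frac{g_t(0,x)\,g_{1-t}(x,y)}{g_1(0,y)}.$$
By Eq. (1), its ratio to the same density at $y=0$ is $\exp(y^Tz-\frac12y^TH_ty)$, where $z=B_{1-t}^Tx+\text{const}$. Since these densities are normalized for every $y$,
$$z\mid\{x(1)=y\}\sim\mathcal N(H_ty,H_t). \tag{2}$$
By the Markov property, $z$ contains everything that the path up to time $t$ reveals about $x(1)$.

**Choosing a class.** Take the target $\frac12\mathcal N(\mu,\sigma^2I)+\frac12\mathcal N(-\mu,\sigma^2I)$. Fix $0<\gamma<|\mu|^2/\sigma^2$ and set
$$h_*=\frac{\gamma}{|\mu|^2-\gamma\sigma^2}.$$
The *decision time* is the first time at which the component label of $x(1)$ can be predicted with error at most $\Phi(-\sqrt\gamma)$, where $\Phi$ is the standard normal distribution function.

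**Corollary 4.** *Over conservative static confining protocols, the smallest decision time is $h_*/(1+h_*)$. Over all static confining protocols, its infimum is at least $h_*/(h_*+\pi^2d^2/4)$. If $d\to\infty$ and $h_*=o(d^2)$, this infimum equals*
$$(1+o(1))\,\frac{4h_*}{\pi^2d^2}.$$

*Proof.* By Eq. (2), the Bayes error is $\Phi(-\sqrt{\gamma_t})$, where
$$\gamma_t=\mu^TH_t(I+\sigma^2H_t)^{-1}\mu\le\frac{|\mu|^2h_1(t)}{1+\sigma^2h_1(t)}.$$
Equality holds after rotating the protocol so that $\mu$ is a top eigenvector of $H_t$. A decision by time $t$ is thus possible exactly when some protocol has $h_1(t)\ge h_*$.

Section III B settles the conservative case, and Theorem 1 gives the general lower bound. For the matching upper bound, apply Theorem 3(b) at $t=(1+\varepsilon)4h_*/(\pi^2d^2)$, with $\varepsilon>0$ arbitrary. ∎

**Choosing the whole sample.** The order parameter of [1] is measured by the auto-correlation
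$$\hat{\mathcal A}(t)=\frac{\mathbb E[\hat x(t;x(t))^Tx(1)]}{\mathbb E|x(1)|^2},$$
normalized here as in [2].

**Corollary 5.** *For the target $\mathcal N(0,\sigma^2I)$, every static confining protocol in every dimension satisfies*
$$\hat{\mathcal A}(t)\le8t+\frac{\sigma\sqrt{2t}}{1-t}.$$

*Proof.* Eq. (2) gives $\hat{\mathcal A}=d^{-1}\sum_k\sigma^2h_k/(1+\sigma^2h_k)$. Bound the terms with $k\le8td$ by $1$ and the others by $\sigma\sqrt{h_k}/2$. Then apply Theorem 2. ∎

## III. Theory: The Speed Limit

### A. Green Functions

For a real or complex path $\xi$ on an interval $\mathcal I$, define
$$\mathcal S_{\mathcal I}[\xi]=\int_{\mathcal I}\left(|\dot\xi-M\xi|^2+\xi^*Q\xi\right)dr\ \ge0.$$
The standard evaluation of a Gaussian path integral, by shifting to its minimizing path, identifies the quadratic form in Eq. (1):
$$x^TD_sx-2x^TB_sy+y^TC_sy=\min_{\xi(0)=x,\ \xi(s)=y}\mathcal S_{[0,s]}[\xi]. \tag{3}$$
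The vector $m$ and the affine part of $\tilde V$ affect only the affine terms in Eq. (1). In particular, $C_s\succeq0$.

Because the protocol is static, $g_s$ solves both
$$\partial_sg=\tfrac12\Delta_xg+(Mx+m)^T\nabla_xg-\tilde V(x)g$$
and
$$\partial_sg=\tfrac12\Delta_yg-\nabla_y^T\big((My+m)g\big)-\tilde V(y)g .$$
Insert Eq. (1) into each equation and collect the terms quadratic in $y$. The result is
$$-\partial_sC_s=B_s^TB_s=C_s^2+C_sM+M^TC_s-Q. \tag{4}$$
Consequently,
$$H_t=\int_{1-t}^1B_s^TB_s\,ds. \tag{5}$$

### B. Zero Potential and Conservative Forces

For $Q=0$, the Ornstein–Uhlenbeck transition density gives
$$C_s=\Sigma_s^{-1},\qquad\Sigma_s=\int_0^se^{Mr}e^{M^Tr}dr. \tag{6}$$

For $M=M^T$, the cross term in $\mathcal S$ is a total derivative and does not affect $B_s$. What remains is a harmonic oscillator with frequency matrix $N=(M^2+Q)^{1/2}$. Thus $B_s=N/\sinh(sN)$, whose eigenvalues lie in $(0,1/s]$. Eq. (5) gives $H_t\preceq\frac t{1-t}I$, with equality when $M=Q=0$.

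### C. An Energy Identity

Fix $s$, and write $B=B_s$, $C=C_s$ and $K=M+C$. The *input* of a path $\xi$ is
$$w=\dot\xi-K\xi .$$
Expand $|w|^2=|(\dot\xi-M\xi)-C\xi|^2$ and use the second equality in Eq. (4). This yields
$$|w|^2-|B\xi|^2=|\dot\xi-M\xi|^2+\xi^*Q\xi-\frac d{dr}\left(\xi^*C\xi\right). \tag{7}$$

**Lemma 6.** *If a complex $H^1$ path on $[0,s]$ vanishes at either endpoint, then $\|B\xi\|_{L^2}\le\|w\|_{L^2}$.*

*Proof.* Integrate Eq. (7). If $\xi(0)=0$, the right side is $\mathcal S[\xi]-\xi(s)^*C\xi(s)$. This is nonnegative by Eq. (3), applied to the real and imaginary parts. If $\xi(s)=0$, the right side is $\mathcal S[\xi]+\xi(0)^*C\xi(0)\ge0$. ∎

### D. Winding of a Determinant: Proof of Theorem 1

By polar decomposition, there is an orthogonal $U$ with $\operatorname{tr}(UB)=\|B\|_*$. For $0\le\tau<1$, set
$$K_\pm=K\pm i\tau UB,\qquad T_\tau=e^{-sK_-}e^{sK_+}.$$
Then $T_0=I$ and
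$$\det T_\tau=\exp\left(2i\tau s\|B\|_*\right). \tag{8}$$

We claim that $T_\tau$ has no negative real eigenvalue. Suppose $T_\tau v=-\lambda v$ with $\lambda>0$ and $v\ne0$. Put $\xi_\pm(r)=e^{rK_\pm}v$ and $b_\pm=B\xi_\pm$. The inputs of $\xi_\pm$ are $\pm i\tau Ub_\pm$.

The path $\xi_+-\xi_-$ vanishes at $0$, and the path $\xi_++\lambda\xi_-$ vanishes at $s$. Lemma 6 therefore gives, in $L^2[0,s]$,
$$\|b_+-b_-\|^2\le\tau^2\|b_++b_-\|^2,\qquad\|b_++\lambda b_-\|^2\le\tau^2\|b_+-\lambda b_-\|^2 .$$
Multiply the first inequality by $\lambda$ and add the second. The cross terms cancel on both sides, leaving
$$(1-\tau^2)(1+\lambda)\left(\|b_+\|^2+\lambda\|b_-\|^2\right)\le0 .$$
Hence both inputs vanish, and $\xi_+=\xi_-=e^{rK}v$. Then $(1+\lambda)e^{sK}v=0$, a contradiction.

The spectrum of $T_\tau$ thus avoids $(-\infty,0]$. Let $\Theta(\tau)$ be the sum of the principal arguments of its $d$ eigenvalues. This function is continuous, vanishes at $\tau=0$, and satisfies $|\Theta|<\pi d$. By Eq. (8) and continuity,
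$$\Theta(\tau)=2\tau s\|B\|_* .$$
Letting $\tau\uparrow1$ proves the bound on the gain.

The trace bound follows from Eq. (5) and $\operatorname{tr}(B_s^TB_s)\le\|B_s\|_*^2$. ∎

### E. The Role of the Assumptions

Without confinement there is no speed limit. For $M=0$ and $Q=-\omega^2I$, the precision is $\omega[\cot(\omega(1-t))-\cot\omega]\,I$, which diverges as $\omega\uparrow\pi$.

Time independence is also needed. For $d=1$, $V=A=0$ and $f=a(t)x$,
$$H_t=\Big(\int_t^1F\Big)^{-1}-\Big(\int_0^1F\Big)^{-1},\qquad F(r)=e^{2\int_r^1a}.$$
Any smooth positive $F$ with $F(1)=1$ can occur, so $H_t$ can be arbitrarily large.

## IV. Theory: How Many Directions Can Be Accelerated

We prove Theorem 2. Use the notation of Section III C with $s=1$, and let $E(r)=Be^{Kr}$. Define
$$(\mathcal Ov)(r)=E(r)v,\qquad(\mathcal Vw)(r)=\int_0^rE(r-r')w(r')\,dr',\qquad 0\le r\le t .$$
A path with initial value $v$ and input $w$ has $B\xi=\mathcal Ov+\mathcal Vw$. We first bound these two operators and then compare them with $H_t$.

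### A. A Finite-Rank Operator

Let $\mathcal T$ be the integral operator on $L^2([0,1];\mathbb R^d)$ with kernel $E(r-r')$. Its part with $r'<r$ maps $w$ to $B\xi$, where $\xi(0)=0$. Its part with $r'>r$ maps $w$ to $-B\xi$, where $\xi(1)=0$. Lemma 6 gives $\|\mathcal T\|\le2$.

The kernel factors as $Be^{Kr}\cdot e^{-Kr'}$, so $\mathcal T$ has rank at most $d$. Its singular value decomposition is therefore
$$E(r-r')=\sum_jc_j\,\phi_j(r)\psi_j(r')^T,\qquad0<c_j\le2, \tag{9}$$
with at most $d$ terms. The families $(\phi_j)$ and $(\psi_j)$ are orthonormal and continuous, so Eq. (9) holds pointwise.

Since $t-r\le t(1-r)$, the Hilbert–Schmidt norms satisfy
$$\|\mathcal V\|_{HS}^2=\int_0^t(t-r)\|E(r)\|_{HS}^2\,dr\le t\int_{-1}^1(1-|r|)\|E(r)\|_{HS}^2\,dr=t\|\mathcal T\|_{HS}^2\le4td. \tag{10}$$

For $a\in[0,1-t]$, Eq. (9) gives $E(r)=\sum_jc_j\phi_j(a+r)\psi_j(a)^T$ on $[0,t]$. Hence
$$\|\mathcal O\|_*\le2\sum_j\|\phi_j\|_{L^2[a,a+t]}\,|\psi_j(a)| .$$
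Integrate over $a$ and apply Cauchy–Schwarz, using $\int\|\phi_j\|^2_{L^2[a,a+t]}da\le t$ and $\int|\psi_j(a)|^2da\le1$. We obtain
$$\|\mathcal O\|_*\le\frac{2d\sqrt t}{1-t}. \tag{11}$$

### B. Comparison with the Precision

Given $v\in\mathbb R^d$, take the minimizing path from $0$ to $v$ on $[0,1-t]$. Continue it to $[0,1]$ as a solution of the linear Euler–Lagrange equation. Since $\mathcal S$ is convex, the continued path $\xi$ is also minimizing between its endpoints. Thus
$$\mathcal S_{[1-t,1]}[\xi]=\xi(1)^TC_1\xi(1)-v^TC_{1-t}v .$$

Let $w_v$ be its input on $[1-t,1]$, shifted to $[0,t]$. It depends linearly on $v$. Integrating Eq. (7) over $[1-t,1]$ gives
$$v^TH_tv=\|\mathcal Ov+\mathcal Vw_v\|^2-\|w_v\|^2. \tag{12}$$

By Eq. (10), the number $p$ of singular values of $\mathcal V$ above $1/\sqrt2$ is at most $8td$. Require $w_v$ to be orthogonal to the corresponding right singular vectors. This defines a subspace of $\mathbb R^d$ of codimension at most $p$. On it, $2\|\mathcal Vw_v\|^2\le\|w_v\|^2$, so Eq. (12) implies
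$$v^TH_tv\le2\|\mathcal Ov\|^2 .$$

By the min–max principle, $\sqrt{h_{p+j}(t)}$ is at most $\sqrt2$ times the $j$-th singular value of $\mathcal O$. Summing over $j$ and using Eq. (11) proves Theorem 2. ∎

## V. Constructions: Integrator Chains and Oscillators

Let $\mathcal E$ be a $d$-dimensional space of real smooth functions on $\mathbb R$ that is closed under differentiation. Set
$$\kappa_{\mathcal E}(s)=\max_{0\ne\varphi\in\mathcal E}\frac{\varphi(0)^2}{\int_0^s\varphi^2}.$$

**Lemma 7.** *There are protocols with $V=0$, $A=0$ and $f=M_\eta x$ such that $C_s\to\kappa_{\mathcal E}(s)\,e_1e_1^T$ as $\eta\to0$, for every $s>0$. In particular,*
$$\Gamma_{d,1}(t)\ge\kappa_{\mathcal E}(1-t)-\kappa_{\mathcal E}(1).$$

*Proof.* Arrange a basis of $\mathcal E$ in a row $\boldsymbol\varphi$. Then $\boldsymbol\varphi'=\boldsymbol\varphi J$ for a real matrix $J$, and hence $\boldsymbol\varphi(0)\neq0$. Choose the basis so that $\boldsymbol\varphi(r)=e_1^Te^{Jr}$.

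Let $S=\operatorname{diag}(1,\eta,\dots,\eta)$ and $M_\eta^T=SJS^{-1}$. By Eq. (6),
$$C_s=S\left(\int_0^se^{J^Tr}S^2e^{Jr}dr\right)^{-1}S .$$
The integral tends to the positive definite Gram matrix $G_s=\int_0^s\boldsymbol\varphi^T\boldsymbol\varphi$. Finally, $(G_s^{-1})_{11}=\kappa_{\mathcal E}(s)$. ∎

### A. Integrator Chains: Proof of Theorem 3(a)

For polynomials of degree less than $n$, the Legendre expansion gives
$$\kappa(s)=\frac1s\sum_{j<n}(2j+1)=\frac{n^2}s.$$
Apply Lemma 7 in $k$ orthogonal blocks of dimension $n=\lfloor d/k\rfloor$, with no force on the remaining coordinates. Each block contributes an eigenvalue tending to $n^2t/(1-t)$. ∎

### B. Equally Spaced Frequencies: Proof of Theorem 3(b)

Let $\mathcal E$ consist of the real functions in the span of
$$e^{2\pi i(j-(d+1)/2)r},\qquad j=1,\dots,d,$$
and write $\kappa=\kappa_{\mathcal E}$. The complex span is closed under conjugation, so it gives the same maximum. Orthogonality on $[0,1]$ gives $\kappa(1)=d$.

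For $0<s<1$, the Gram matrix $G_s$ of these exponentials is the $d\times d$ Toeplitz matrix whose symbol is the indicator of an arc of length $2\pi s$. We use the leading term of Widom's asymptotics [8]: for each fixed $s\in(0,1)$,
$$d^{-2}\log\det G_s\longrightarrow\log\sin\frac{\pi s}2 .$$

Differentiating the determinant gives
$$\partial_s\log\det G_s=\max_{0\neq\varphi\in\mathcal E}\frac{\varphi(s)^2}{\int_0^s\varphi^2}=\kappa(s),$$
because $\varphi(r)\mapsto\varphi(s-r)$ preserves $\mathcal E$. The function $\kappa$ decreases, so $\log\det G_s$ is concave. When concave functions converge to a differentiable function, their derivatives converge too. Therefore
$$d^{-2}\kappa(s)\longrightarrow\frac\pi2\cot\frac{\pi s}2. \tag{13}$$
Lemma 7 now proves the statement for fixed $t$.

Next let $t\to0$ as $d\to\infty$. Fix $s_0\in(0,1)$, put $\rho=1-t$, and let $q$ be the least integer with $\rho^q\le s_0$. Then
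$$\sum_{j=0}^{q-1}\big[\kappa(\rho^{j+1})-\kappa(\rho^j)\big]\ge\kappa(s_0)-d,\qquad\sum_{j=0}^{q-1}\big[\rho^{-j-1}-\rho^{-j}\big]\le\frac1{\rho s_0}-1 .$$
Comparing the sums term by term, some $c=\rho^j$ satisfies
$$c\,[\kappa(c\rho)-\kappa(c)]\ge\frac t{1-t}\cdot\frac{\kappa(s_0)-d}{(\rho s_0)^{-1}-1}.$$

Multiplying all frequencies by $c$ replaces $\kappa(s)$ by $c\kappa(cs)$. By Lemma 7, the left side is therefore at most $\Gamma_{d,1}(t)$. Eq. (13) gives
$$\liminf\frac{\Gamma_{d,1}(t)}{d^2t}\ge\frac{s_0}{1-s_0}\,\frac\pi2\cot\frac{\pi s_0}2 .$$
The right side tends to $\pi^2/4$ as $s_0\uparrow1$. Theorem 1 supplies the matching upper bound.

A gain bound with a constant below $\pi/2$ would contradict this result through Eq. (5). ∎

## VI. Constructions: The Cascade Force

We prove Theorem 3(c). Let $M_0$ have ones strictly below the diagonal and zeros elsewhere. Let $P(s)$ be the matrix $\Sigma_s^{-1}$ of Eq. (6) for $M_0$, and put $n(s)=\operatorname{tr}P(s)$. Rescaling time shows that the force $\alpha M_0x$ has
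$$H_t=\alpha\big[P(\alpha(1-t))-P(\alpha)\big]. \tag{14}$$

The next lemma, proved in the Appendix, shows that $P(s)$ is close to a projection of rank about $d^2/s$.

**Lemma 8.** *For $s\ge16d$, the eigenvalues $\nu_i>0$ of $P(s)$ satisfy*
$$\frac{d^2}{s+4d}\le n(s)\le\frac{d^2}{s-4d},\qquad\sum_i\nu_i|1-\nu_i|\le\frac{7d}{\sqrt s}.$$

For every $\nu\ge0$,
$$\nu\le\mathbf 1_{\nu>3/4}+4\nu|1-\nu|,\qquad\mathbf 1_{\nu>1/4}\le\nu+4\nu|1-\nu| .$$
Summing over the eigenvalues gives
$$\#\{\nu_i>3/4\}\ge n(s)-\frac{28d}{\sqrt s},\qquad\#\{\nu_i>1/4\}\le n(s)+\frac{28d}{\sqrt s}. \tag{15}$$

Set $L=td^2/(8k)$. The assumption $k\le td/128$ means that $L\ge16d$. Let $s_j=L(1-t)^{-j}$, and let $q$ be the least integer with $s_q\ge4L$. Since $t\le1/2$, we have $q\le2/t$ and $s_q\le8L$. Lemma 8 gives
$$n(s_0)-n(s_q)\ge\frac{d^2}L\left(\frac45-\frac4{15}\right)\ge\frac{d^2}{2L}.$$
Hence some $j\in\{1,\dots,q\}$ has
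$$n(s_{j-1})-n(s_j)\ge\frac{td^2}{4L}=2k.$$

Intersect the spectral subspace where $P(s_{j-1})>3/4$ with the one where $P(s_j)\le1/4$. By Eq. (15), the intersection has dimension at least
$$2k-\frac{56d}{\sqrt L}=2k-56\sqrt{\frac{8k}t}\ge k,$$
where we used $k\ge2^{15}/t$.

Choose $\alpha=s_j\in[L,8L]$. On this intersection, Eq. (14) gives $v^TH_tv\ge\alpha|v|^2/2$. Thus $h_k(t)\ge L/2=td^2/(16k)$. ∎

## VII. Related Recent Developments

### A. Protocols for Path Integral Diffusion

Chertkov and Behjoo [2] optimize a time-dependent scalar stiffness numerically, with speciation time among their criteria. Chertkov [3] identifies isotropic protocols with time changes of stochastic localization, extending the correspondence described by Montanari [5]. He also shows that general clocks can be realized by a time-dependent, possibly negative, stiffness. Eq. (2) is the corresponding matrix clock, and we do not claim it as new.

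Matrix Riccati equations with linear drift are developed in [4], where protocol learning with such drift is left open. The bounds and extremal forces above address that freedom for static confining protocols.

### B. Breaking Detailed Balance

Non-reversible linear drifts are known to accelerate convergence to a Gaussian equilibrium [9]. Closest in theme is the work of Lu and Tang [6]. They perturb a score-based diffusion while preserving its stationary law, and find that speciation, in the sense of [10], can be accelerated while the collapse time is unchanged.

Corollaries 4 and 5 show a similar separation for bridges from a point. Here the optimization is over all drift matrices, with no stationary law prescribed, and the earliest decision time is found with its asymptotic constant.

### C. Exponential Sums and Linear Control

Erdélyi [7] records the inequality
$$|\varphi(0)|\le\frac{\pi n}2\|\varphi\|_{L^2[0,1]}$$
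for sums of $n$ exponentials whose exponents have nonnegative real parts. It is based on Denisov's improvement of a bound of Kós. The polynomial example in Section V A is classical and also appears in [7].

For $Q=0$ and $M$ with spectrum in the closed right half-plane, this inequality gives $h_1(t)\le\pi^2d^2/(4(1-t))$. A bound of this one-endpoint type lacks the factor $t$, whatever its constant. It therefore places no restriction on the decision time when $h_*=o(d^2)$. Theorem 1 controls the coupling between the two endpoints, and it controls all directions together.

Several of our techniques have classical sources. Eq. (7) is a completion of squares of the kind used by Willems [11]. Tracking the phase of a determinant is familiar from symplectic Sturm theory [12]. Averaging over translates, as in Eq. (11), is in the spirit of Borwein and Erdélyi [13].

## VIII. Conclusions & Path Forward

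Within static confining protocols, non-conservative forces can advance the choice between two fixed Gaussian classes from a time of order one to a time of order $d^{-2}$, and no further. They cannot produce a comparable advance for the whole of an isotropic Gaussian sample.

One remaining question is the constant at fixed $t$. As $d\to\infty$, we have placed $d^{-2}\Gamma_{d,1}(t)$ between
$$\frac\pi2\tan\frac{\pi t}2\qquad\text{and}\qquad\frac{\pi^2}4\,\frac t{1-t}.$$
We conjecture that the first expression is the limit. Other open questions are the shape of the crossover at $k\asymp td$, and how much acceleration survives a constraint on control cost or integration steps.

## Appendix: Green Function Estimates for the Cascade Force

We prove Lemma 8.

### 1. Polynomial Representation

Let $\theta$ be an exponential random variable of mean one. Set $\ell_j(r)=L_j(-r)$ for $0\le j<d$, where $L_j$ are the Laguerre polynomials. Then
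$$\mathbb E[\ell_i(-\theta)\ell_j(-\theta)]=\delta_{ij},\qquad\ell_j(0)=1,\qquad\ell_j'=\sum_{i<j}\ell_i .$$
Thus $M_0^T$ represents differentiation in this basis. For $\varphi=\sum_jv_j\ell_j$,
$$v^T\Sigma_sv=\int_0^s\mathbb E\,\varphi(r-\theta)^2\,dr=\int_{\mathbb R}\varphi^2\omega,\qquad\omega(r):=\mathbb P(0\le r+\theta\le s).$$

Let $p_j$ be the orthonormal polynomials for $\omega$, and put
$$R(r)=\sum_{j<d}p_j(r)^2=\ell(r)^TP(s)\ell(r).$$
Then $n(s)=\mathbb ER(-\theta)$ and $R(0)=\mathbf 1^TP(s)\mathbf 1$.

### 2. The Trace

Orthogonality gives $\int R'\omega=0$ and $\int(rR)'\omega=\sum_{j<d}(1+2j)=d^2$. For any polynomial $F$, we have $\int F'\omega=\mathbb E[F(s-\theta)-F(-\theta)]$. The two identities become
$$\mathbb ER(s-\theta)=n(s),\qquad s\,n(s)-d^2=\mathbb E[\theta R(s-\theta)]-\mathbb E[\theta R(-\theta)].$$

The Jacobi matrix of the Laguerre polynomials has absolute row sums $4j+2$. Hence $\mathbb E[\theta\psi(\theta)^2]\le4d\,\mathbb E\psi(\theta)^2$ whenever $\deg\psi<d$. Both expectations on the right therefore lie in $[0,4d\,n(s)]$, and
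$$|s\,n(s)-d^2|\le4d\,n(s).$$
This is the first claim.

### 3. Distance from a Projection

We have $M_0+M_0^T=\mathbf 1\mathbf 1^T-I$. It follows that $|e^{M_0^Tr}v|^2\ge e^{-r}|v|^2$, and so
$$\nu_i\le(1-e^{-s})^{-1}\le1+1/s. \tag{16}$$
Taking the trace in Eq. (4) gives $0\le\operatorname{tr}P^2+R(0)-\operatorname{tr}P$. Equivalently,
$$\sum_i\nu_i(1-\nu_i)\le R(0)=\max_{\varphi\ne0,\ \deg\varphi<d}\frac{\varphi(0)^2}{\int\varphi^2\omega}. \tag{17}$$

Bernstein's inequality for the Legendre polynomials $\mathsf P_j$ [14, Theorem 7.3.3] states that
$$\sqrt{1-x^2}\,\mathsf P_j(x)^2\le\frac2{\pi j},\qquad j\ge1,\quad|x|\le1.$$
It implies $\sum_{j<d}(j+\frac12)\mathsf P_j(x)^2\le d/\sqrt{1-x^2}$. After rescaling, for $a<r<b$ and $\deg\varphi<d$,
$$\varphi(r)^2\le\frac d{\sqrt{(r-a)(b-r)}}\int_a^b\varphi^2 .$$

On $[-1,0]$ the weight is $\omega(r)=e^r(1-e^{-s})$, and on $[0,s/2]$ it is $1-e^{r-s}$. Both are at least $1/4$ when $s\ge2$. Taking $[a,b]=[-1,s/2]$ gives $R(0)\le4\sqrt2\,d/\sqrt s$.

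Finally, $n(s)\le d/12$ for $s\ge16d$. Eqs. (16) and (17) then yield
$$\sum_i\nu_i|1-\nu_i|\le R(0)+\frac{2n(s)}s\le\frac{7d}{\sqrt s}.\qquad∎$$
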